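\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\vol}{vol}

\title{Confidence bands for distribution functions and their derivatives via a comparison of volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adell, Alcal\'a, and Sang\"uesa used random Steklov operators to build nonasymptotic confidence bands for a distribution function $F$ and its derivatives $F^{(k)}$. Their theorem is deduced from the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant, and in turn implies it. We give a short proof of the theorem, this inequality included, with the same hypotheses and constants. The probabilistic step compares volumes in the cubes $[0,1]^n$ and $[-\lambda,1]^n$. The parameter $\lambda$ is given in closed form, and the required estimate follows from the convexity of $u/(e^u-1)$ and Taylor's formula. Neither martingales nor minimax arguments are used.
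\end{abstract}

\medskip
\noindent 2020 Mathematics subject classification: Primary: 62G15, 60E15; secondary: 62G30, 41A36

\medskip
\noindent{\it Key words and phrases}: confidence band, random Steklov operator, empirical process, Dvoretzky--Kiefer--Wolfowitz inequality, Hoeffding's lemma

\section{Introduction}

Exponential bounds for the uniform distance between a distribution function and its empirical counterpart go back to Dvoretzky, Kiefer, and Wolfowitz \cite{dkw}. The best constant in their inequality was found by Massart \cite{massart}, by means of a long analysis of the exact one-sided law (see also Dudley \cite{dudley}). Reeve \cite{reeve} gave a much shorter proof based on a reverse martingale, and Le Boudec \cite{leboudec} has recently proposed a further simplification. Bounds of this kind carry over to kernel estimators of a density and its derivatives (cf.\ Schuster \cite{schuster}). In this way, Adell, Alcal\'a, and Sang\"uesa \cite[Theorem 4.1]{aas} obtained an explicit confidence band for any uniformly continuous derivative $F^{(k)}$.

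Our purpose is to prove this last theorem from first principles. Its derivation in \cite{aas} takes only a few lines, because Massart's inequality is quoted there. That inequality holds all the difficulty and cannot be avoided, since it is a limiting case of the theorem (see Remark \ref{converse}). It is therefore the step that has to be simplified.

In Section \ref{sestek}, we prove the two properties of Steklov operators that are needed. No closed form for their kernels is required.

Section \ref{setail} contains the core of the argument, namely, two short lemmas which together give Massart's inequality. The first says that some disjoint subsets of $[-\lambda,1]^n$ have total volume at most $(1+\lambda)^n$. It yields the same family of bounds, indexed by $\lambda>0$, as Reeve's martingale. The second selects $\lambda$. Instead of looking for a saddle point, we decide in advance where a certain convex function is to attain its minimum, and this gives a linear equation for $\lambda$.

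The confidence bands are obtained in Section \ref{seband}. The relation with earlier work is discussed after the corresponding proofs.

\section{Steklov operators}\label{sestek}

We keep the notation of \cite{aas}. Throughout, $h>0$, the numbers $m,n\geq 1$ and $k\geq 0$ are integers, and $\|\cdot\|$ is the supremum norm with respect to $x\in\mathbb{R}$. Let $\widetilde{S}_m$ be the sum of $m$ independent random variables, each uniform on $[-1,1]$, and let $\widetilde{\mathbb{E}}$ denote expectation with respect to these variables alone. For a locally bounded Borel function $f$, the Steklov operator of order $m$ is
\[
L_{m,h}(f;x)=\widetilde{\mathbb{E}}f(x+h\widetilde{S}_m).
\]
Its $k$th derivative in $x$ is written $L_{m,h}^{(k)}(f;x)$.

\begin{prop}\label{prstek}
Let $f$ be a bounded Borel function. Then $L_{k+1,h}(f;\cdot)$ is of class $C^k$, and
\begin{equation}
\left\|L_{k+1,h}^{(k)}(f;x)\right\|\leq \frac{\|f\|}{h^k}. \label{norm}
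\end{equation}
If $f$ itself is of class $C^k$, then
\begin{equation}
L_{k+1,h}^{(k)}(f;x)=L_{k+1,h}(f^{(k)};x). \label{commute}
\end{equation}
\end{prop}

\begin{proof}
Put $f_0=f$ and $f_m=L_{m,h}(f;\cdot)$. By Fubini's theorem,
\[
f_{k+1}(x)=\frac{1}{2h}\int_{x-h}^{x+h}f_k(y)\,dy.
\]
This gives the first assertion for $k=0$. If it holds for $k-1$, then $f_k$ is of class $C^{k-1}$ and
\[
f_{k+1}^{(k)}(x)=\frac{f_k^{(k-1)}(x+h)-f_k^{(k-1)}(x-h)}{2h},
\]
so it holds for $k$. To get \eqref{commute}, differentiate under the expectation. This is allowed because $\widetilde{S}_{k+1}$ is bounded and $f,\dots,f^{(k)}$ are continuous.
\end{proof}

\section{Tail probabilities of the empirical process}\label{setail}

Let $X_1,\dots,X_n$ be independent random variables with distribution function $F$, and let $\hat{F}_n$ be their empirical distribution function. Since only the law of the sample matters, we may take $X_i=\inf\{x:F(x)\geq U_i\}$, where $U_1,\dots,U_n$ are independent and uniform on $(0,1)$. Then
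\begin{equation}
\hat{F}_n(x)=\frac{S_n(F(x))}{n},\qquad S_n(t)=\#\{i:U_i\leq t\},\quad 0\leq t\leq 1. \label{unif}
\end{equation}
We begin with the comparison of volumes.

\begin{lem}\label{levol}
Let $0\leq t_1\leq\dots\leq t_n\leq 1$ and $\lambda>0$. Then,
\[
P\left(S_n(t_j)\geq j\ \text{for some } j\right)\leq(1+\lambda)^n\max_{1\leq j\leq n}\left(\frac{t_j}{t_j+\lambda}\right)^j.
\]
\end{lem}

\begin{proof}
For $y\in(-\infty,1]^n$, put $N_y(t)=\#\{i:y_i\leq t\}$. Let $B_j$ be the set of those $y$ for which $j$ is the largest index in $\{1,\dots,n\}$ satisfying $N_y(t_j)\geq j$. The sets $B_j$ are disjoint, and the event in the statement is that $(U_1,\dots,U_n)$ lies in one of them.

A point $y\in B_j$ has exactly $j$ coordinates in $(-\infty,t_j]$. This is clear for $j=n$, while for $j<n$ we have $j\leq N_y(t_j)\leq N_y(t_{j+1})\leq j$. These $j$ coordinates can be moved freely within $(-\infty,t_j]$ without leaving $B_j$, since doing so changes none of the counts $N_y(t_l)$, $l\geq j$. Integrating over them first, for each of their $\binom{n}{j}$ possible sets of indices, we get
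\[
\vol\left(B_j\cap[-a,1]^n\right)=c_j(t_j+a)^j,\quad a\geq 0,
\]
where $c_j\geq 0$ does not depend on $a$. Taking $a=0$, the probability to be bounded is $\sum_j c_jt_j^j$. Taking $a=\lambda$, disjointness gives $\sum_j c_j(t_j+\lambda)^j\leq(1+\lambda)^n$. The result follows by comparing the two sums term by term.
\end{proof}

To choose $\lambda$, consider the function
\[
\varphi(u)=\frac{u}{e^u-1}=\frac{u}{2}\coth\frac{u}{2}-\frac{u}{2},\quad u>0.
\]
Since $e^{-u}>1-u$ and $\tanh(u/2)<u/2$, we have
\begin{equation}
\varphi'(u)=\frac{e^u(1-u)-1}{(e^u-1)^2}<0,\qquad
\varphi''(u)=\frac{(u/2)\coth(u/2)-1}{2\sinh^2(u/2)}>0. \label{phi}
\end{equation}

\begin{lem}\label{lelam}
Let $\delta>0$ and $\lambda=-\delta/\varphi'(4\delta)>0$. Then,
\begin{equation}
(t+\delta)\log\left(1+\frac{\lambda}{t}\right)\geq\log(1+\lambda)+2\delta^2,\quad t>0. \label{key}
\end{equation}
\end{lem}

\begin{proof}
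The function $g(u)=\lambda\varphi(u)+\delta u$ is convex by \eqref{phi}, and $g'(4\delta)=0$ by the choice of $\lambda$. For $u=\log(1+\lambda/t)$ we have $\lambda\varphi(u)=tu$. Therefore,
\begin{equation}
(t+\delta)u=g(u)\geq g(4\delta)=4\delta p+4\delta^2,\qquad p:=\frac{\lambda}{e^{4\delta}-1}. \label{lower}
\end{equation}
The function $\psi(v)=\log(1+p(e^v-1))$, $v\geq0$, satisfies $\psi(0)=0$, $\psi'(0)=p$, and $\psi''=\psi'(1-\psi')\leq 1/4$, whatever the value of $p>0$. By Taylor's formula,
\begin{equation}
\log(1+\lambda)=\psi(4\delta)\leq 4\delta p+2\delta^2. \label{hoef}
\end{equation}
Subtracting \eqref{hoef} from \eqref{lower} gives \eqref{key}.
\end{proof}

The two lemmas combine to give Massart's inequality.

\begin{prop}\label{prdkw}
For any distribution function $F$,
\begin{equation}
P\left(\|\hat{F}_n-F\|>\delta\right)\leq 2e^{-2n\delta^2},\quad\delta>0. \label{dkwm}
\end{equation}
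\end{prop}

\begin{proof}
Take $\lambda$ as in Lemma \ref{lelam} and $t_j=\max(j/n-\delta,0)$. Then
\[
(1+\lambda)^n\left(\frac{t_j}{t_j+\lambda}\right)^j\leq e^{-2n\delta^2},\quad j=1,\dots,n.
\]
This is trivial if $t_j=0$. Otherwise $j=n(t_j+\delta)$, and it is \eqref{key} at $t=t_j$.

If $S_n(t)/n-t>\delta$ for some $t\in[0,1]$, then $j=S_n(t)$ satisfies $j\geq1$ and $t<t_j$, whence $S_n(t_j)\geq j$. Thus, by Lemma \ref{levol},
\begin{equation}
P\left(\sup_{0\leq t\leq1}\left(\frac{S_n(t)}{n}-t\right)>\delta\right)\leq e^{-2n\delta^2}. \label{one}
\end{equation}
The counting function $S_n^{*}$ of the uniform sample $1-U_1,\dots,1-U_n$ satisfies
\[
t-\frac{S_n(t)}{n}\leq\frac{S_n^{*}(1-t)}{n}-(1-t),
\]
so the bound in \eqref{one} also holds for deviations of the opposite sign. Adding the two bounds and using \eqref{unif}, we obtain \eqref{dkwm}.
\end{proof}

Several ingredients above are borrowed. Splitting a crossing event according to an extreme crossing index is a classical device, familiar in connection with the exact one-sided law of Smirnov \cite{smirnov} and Birnbaum and Tingey \cite{bt}. Here the coefficients $c_j$ are never computed. Inequality \eqref{hoef}, with its proof, is the Bernoulli case of Hoeffding's lemma \cite{hoeffding}, and $4\delta$ is Hoeffding's choice of parameter for a single value of $t$. Above all, the weights $(1+\lambda/t)^j$ come from Reeve \cite{reeve}, who showed that
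\[
(1+\lambda)^{-n}(1+\lambda/t)^{S_n(t)}
\]
is a reverse martingale and applied Doob's inequality along dyadic grids. Lemma \ref{levol} is a finite, geometric form of that maximal inequality.

The main saving is in Lemma \ref{lelam}. One needs a single $\lambda$ which serves for every $t$. In \cite[Lemmas 3--7]{reeve}, this comes from a saddle point. Concavity in $t$ and a sign analysis in $\lambda$ give two optimizers, an implicit function lemma shows that they are continuous, and their composition is shown to have a fixed point. The saddle value is then identified through the inverse of the Kullback--Leibler divergence, the endpoints are handled by a limiting argument, and a Pinsker-type inequality produces the exponent. Lemma \ref{lelam} replaces all of these steps. In the variable $u$, the left-hand side of \eqref{key} is convex and depends linearly on $\lambda$, so its minimum can be placed at $u=4\delta$, exactly where Hoeffding's lemma gives $2\delta^2$. There is no need for this $\lambda$ to be optimal. It should be said that Reeve's longer argument also gives local bounds and a slightly larger exponent, which play no role here.

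Le Boudec \cite{leboudec} describes his proof as simpler and less technical than Reeve's. We have had access only to part of his abstract, so we cannot compare the two arguments step by step, nor rule out some overlap. We note that the proof above uses no martingale, in either discrete or continuous time, no conditional law of order statistics, no minimax or fixed point theorem, and no entropy inequality.

\section{Confidence bands for $F^{(k)}$}\label{seband}

Let $0<\alpha<1$ and $t_\alpha=\sqrt{2\log(2/\alpha)}$. The estimator of $F^{(k)}$ is $L_{k+1,h}^{(k)}(\hat{F}_n;x)$, the $k$th derivative of the random Steklov operator of order $k+1$. Its paths are continuous by Proposition \ref{prstek}. Hence the norm in \eqref{band} below is a supremum over rational $x$, and so is measurable. We can now prove \cite[Theorem 4.1]{aas}, splitting the error into a random term and a bias as is done there.

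\begin{thm}\label{main}
Let $k\geq0$ and suppose that $F^{(k)}$ is uniformly continuous. Let $b_k$ be a continuous nondecreasing function on $[0,\infty)$, vanishing at $0$, for which
\begin{equation}
\left\|L_{k+1,h}(F^{(k)};x)-F^{(k)}(x)\right\|\leq b_k(h). \label{bias}
\end{equation}
Then, for every $n\geq1$ and $h>0$,
\begin{equation}
P\left(\left\|L_{k+1,h}^{(k)}(\hat{F}_n;x)-F^{(k)}(x)\right\|>\frac{t_\alpha}{2h^k\sqrt{n}}+b_k(h)\right)\leq\alpha. \label{band}
\end{equation}
\end{thm}

\begin{proof}
By linearity and \eqref{commute},
\[
L_{k+1,h}^{(k)}(\hat{F}_n;x)=L_{k+1,h}^{(k)}(\hat{F}_n-F;x)+L_{k+1,h}(F^{(k)};x).
\]
Hence, \eqref{norm} and \eqref{bias} give
\[
\left\|L_{k+1,h}^{(k)}(\hat{F}_n;x)-F^{(k)}(x)\right\|\leq\frac{\|\hat{F}_n-F\|}{h^k}+b_k(h).
\]
The event in \eqref{band} therefore implies that $\|\hat{F}_n-F\|>t_\alpha/(2\sqrt{n})$. By Proposition \ref{prdkw}, this has probability at most $2e^{-t_\alpha^2/2}=\alpha$.
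\end{proof}

\begin{rem}\label{converse}
Any proof of Theorem \ref{main} also proves Massart's inequality. Indeed, let $F$ be uniform on $[0,1]$, and take $k=0$, $b_0(h)=h$, and $\alpha=2e^{-2n\delta^2}$. We may assume that $\alpha<1$, as otherwise \eqref{dkwm} is trivial. Then \eqref{band} reads
\[
P\left(\|L_{1,h}(\hat{F}_n;x)-F(x)\|>\delta+h\right)\leq2e^{-2n\delta^2}.
\]
As $h\to0$, we have $L_{1,h}(\hat{F}_n;x)\to\hat{F}_n(x)$ at every $x$ outside the sample. By right continuity,
\[
\|\hat{F}_n-F\|\leq\liminf_{h\to0}\|L_{1,h}(\hat{F}_n;x)-F(x)\|.
\]
Fatou's lemma along $h=1/m$ now gives \eqref{dkwm} for the uniform law, and \eqref{unif} extends it to every $F$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{aas}\textsc{Adell, J.A., Alcal\'a, J.T., and Sang\"uesa, C.} (2026). Explicit confidence bands and intervals for distribution functions and their derivatives via random Weierstrass-type operators. \textit{arXiv:2606.24345}.

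\bibitem{bt}\textsc{Birnbaum, Z.W. and Tingey, F.H.} (1951). One-sided confidence contours for probability distribution functions. \textit{Ann. Math. Statist.} \textbf{22} 592--596.

\bibitem{dudley}\textsc{Dudley, R.M.} (2014). \textit{Uniform Central Limit Theorems}, 2nd ed. Cambridge University Press, Cambridge.

\bibitem{dkw}\textsc{Dvoretzky, A., Kiefer, J., and Wolfowitz, J.} (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \textit{Ann. Math. Statist.} \textbf{27} 642--669.

\bibitem{hoeffding}\textsc{Hoeffding, W.} (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} \textbf{58} 13--30.

\bibitem{leboudec}\textsc{Le Boudec, J.-Y.} (2026). An elementary proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. \textit{arXiv:2607.04387}.

\bibitem{massart}\textsc{Massart, P.} (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \textit{Ann. Probab.} \textbf{18} 1269--1283.

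\bibitem{reeve}\textsc{Reeve, H.W.J.} (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. \textit{arXiv:2403.16651}.

\bibitem{schuster}\textsc{Schuster, E.F.} (1969). Estimation of a probability density function and its derivatives. \textit{Ann. Math. Statist.} \textbf{40} 1187--1195.

\bibitem{smirnov}\textsc{Smirnov, N.V.} (1944). Approximate laws of distribution of random variables from empirical data. \textit{Uspekhi Mat. Nauk} \textbf{10} 179--206.

\end{thebibliography}
\end{document}
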